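# Logarithmically Sparse Landmark Models for Constrained Spectral Clustering on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

Landmark methods solve a spectral clustering problem in the row space of a sparse nonnegative matrix that expresses each data point through a few landmarks. In this paper, we determine how sparse this matrix can be on arbitrary weighted graphs. Let $\lambda_1\le\lambda_2\le\cdots$ be the generalized eigenvalues of a similarity graph and a cannot-link graph, and let $p$ be an index with $\lambda_p\ge C\varepsilon^{-2}\lambda_k\ln p$. For fixed $\varepsilon$, we prove that $\mathrm{poly}(p)$ landmarks and $O(\log p)$ nonzero weights per point preserve each of the first $k$ eigenvalues within a factor $1+\varepsilon$. The same holds with $O(p\log p)$ landmarks and $O(\log^2p)$ weights per point. No bound depends on the number of points, their dimension, or the edge weights. When the constraints involve $c$ labeled points, one matrix with $O(\log c)$ weights per point preserves the whole spectrum for all choices of constraints. We also prove that the sparsity $O(\log p)$ is optimal, whatever fixed number of landmarks is allowed. The main tool is a random sparse coding of Euclidean space that fixes the landmarks and is almost nonexpansive in mean square.

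## 1. Introduction

Constrained spectral clustering (CSC) combines a similarity graph with must-link and cannot-link information. In the model of Cucuringu et al. [1], its central step is a generalized eigenproblem for two graph Laplacians of order $n$. Landmark methods [2, 3] reduce such problems by writing each point as a convex combination of $r$ landmarks. Liu et al. [4] applied this reduction to CSC and obtained good results with 500 landmarks and $r=3$. Their guarantee, however, concerns the limit in which the number of landmarks tends to $n$. It leaves open whether a small and sparse model can be accurate.

Earlier analyses either restrict the graph or give up sparsity or accuracy. Consistency results for landmark methods [5, 6] concern points sampled from a fixed geometric model. Localized bases in numerical homogenization [7, 8] are accurate and sparse, but their theory is set in a Euclidean domain and its constants depend on the dimension. Graph coarsening [9] bounds the spectral error in terms of the quality of the contractions that are found. Fornace and Lindsey [10] compress arbitrary reversible Markov chains with committor functions, which are dense in general. Higher-order Cheeger inequalities [11, 12] apply to every graph and produce test functions with disjoint supports, which is the case $r=1$, but they lose a factor that grows with $k$. We know of no earlier result that gives relative error $\varepsilon$ on arbitrary graphs with logarithmic sparsity and no dependence on $n$.

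*Our Contribution.* We prove three results.

(i) Every set of $P$ points in Euclidean space admits a random coding map that fixes these points, uses $O(\varepsilon^{-5}\log P)$ of them for each input, and expands every squared distance by at most $1+O(\varepsilon)$ in expectation (Theorem 4).

(ii) Every pair of weighted graphs has a sparse landmark model that preserves its low generalized eigenvalues and eigenvectors with small relative error (Theorem 6). This covers unconstrained spectral clustering as well. It also shows that harmonic extension from $c$ vertices of any graph can be made $O(\log c)$-sparse at almost no cost in energy (Corollary 9).

(iii) The logarithm in the sparsity and the logarithm in the spectral condition are both necessary (Theorem 10).

These are approximation theorems. The constructions use the eigenvectors, so they show what the landmark model can achieve and do not by themselves give a faster eigensolver.

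Section 2 fixes the model and recalls two known tools. Section 3 constructs the coding map, and Section 4 applies it to CSC. Section 5 gives the lower bound, and Section 6 concludes.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $d(x,S)$ for the Euclidean distance from $x$ to $S$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for a random vector $Y$.

*2.1. Constrained Spectral Clustering.* Let $G$ and $H$ be graphs on a set $V$ of $n$ vertices, with positive edge weights $w_e$ and $h_e$. The graph $G$ is connected and contains the similarities and the must-link edges. The cannot-link graph $H$ has at least one edge. For a map $F$ from $V$ to a Hilbert space, put

$$\mathcal E_G(F)=\sum_{uv\in G}w_{uv}|F(u)-F(v)|^2, \tag{1}$$

and define $\mathcal E_H$ in the same way. The same symbols denote the associated bilinear forms.

On real functions modulo constants, $\mathcal E_G$ is an inner product. Choose an orthonormal basis $f_1,\dots,f_{n-1}$ with $\mathcal E_H(f_i,f_j)=\delta_{ij}/\lambda_i$ and $\lambda_1\le\lambda_2\le\cdots\le\infty$. We set $\lambda_j=\infty$ for $j\ge n$. The finite $\lambda_j$ are the nontrivial eigenvalues of $\mathbf L_G\mathbf x=\lambda\mathbf L_H\mathbf x$, the relaxation used in [1]. Normalized spectral clustering is the case in which $h_{uv}$ is proportional to the product of the degrees of $u$ and $v$. We write $U_k=\mathrm{span}(f_1,\dots,f_k)$.

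*2.2. Landmark-Based Representation.*

**Definition 1.** A *$(P,r)$-landmark matrix* is a nonnegative matrix $\mathbf Z$ with at most $P$ rows and with columns indexed by $V$, in which every column sums to one and has at most $r$ nonzero entries.

Substituting $\mathbf x=\mathbf Z^T\mathbf y$, as in [4], gives the compressed problem

$$\mathbf Z\mathbf L_G\mathbf Z^T\mathbf y=\lambda\,\mathbf Z\mathbf L_H\mathbf Z^T\mathbf y. \tag{2}$$

Its eigenvalues $\lambda_j(\mathbf Z)$ are defined as in Section 2.1, with both forms restricted to the row space of $\mathbf Z$. They do not change when rows are rescaled, and $\lambda_j(\mathbf Z)\ge\lambda_j$. In [4] the similarity graph is also rebuilt from $\mathbf Z$. We keep $G$ fixed, so that errors are measured against the original problem.

**Lemma 2** (see [13]). *Let $\lambda_k<\infty$ and $\delta<1$. Suppose that for every $f\in U_k$ the row space of $\mathbf Z$ contains a function $\tilde f$ with $\mathcal E_G(f-\tilde f)\le\delta\,\mathcal E_G(f)$. Then $\lambda_j(\mathbf Z)\le\lambda_j/(1-\delta)$ for all $j\le k$.*

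*Proof.* Use the norm and the projections given by $\mathcal E_G$. For $0\ne f\in U_j$, let $g$ be its projection on the row space, and let $g'$ be the projection of $g$ on $U_j$. Then $|g|^2\ge(1-\delta)|f|^2$ and $|g'||f|\ge\mathcal E_G(g,f)=|g|^2$. Hence $\mathcal E_H(g)\ge|g'|^2/\lambda_j\ge(1-\delta)|g|^2/\lambda_j$ on a space of dimension $j$. The min-max principle gives the claim. □

*2.3. Nets for Ellipsoids.* Open ellipsoids in $\mathbb R^k$ have VC dimension $O(k^2)$, so the net theorem of Haussler and Welzl takes the following form.

**Lemma 3** (see [14]). *Let $\nu$ be a finitely supported measure of mass $M$ on $\mathbb R^k$, and let $0<\delta\le M/2$. Some set of at most $Ck^2(M/\delta)\ln(kM/\delta)$ points of its support meets every open ellipsoid of measure greater than $\delta$.*

## 3. Sparse Coding Framework

In this section, there is no graph. We fix a nonempty set $S\subset\mathbb R^d$ of at most $P$ landmarks, where $P\ge2$, and a number $0<\varepsilon\le1/64$. We put $r=\lceil\varepsilon^{-5}\ln P\rceil$.

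*3.1. Framework Formulation.* We first assign to each point a dense probability distribution on $S$, and then sample from it in a way that varies continuously with the point. The dense step adapts local coordinate coding [15] and local maximum-entropy interpolation [16]. The sampling step combines Maurey's empirical method [17] with bottom-$r$ sketches [18] and Poisson coupling [19]. Gluing random constructions across scales is familiar from Lipschitz extension [20].

For a probability vector $z$ on $S$, let $b(z)=\sum_yz_yy$, and put

$$J(x,z)=\varepsilon^{-1}|x-b(z)|^2+\sum_{y\in S}z_y|x-y|^2,\qquad Q(x)=\min_zJ(x,z). \tag{3}$$

Each $\sqrt{J(\cdot,z)}$ is $\sqrt{2/\varepsilon}$-Lipschitz, and therefore so is $\sqrt Q$. Also,

$$d(x,S)^2\le Q(x)\le2\,d(x,S)^2/\varepsilon. \tag{4}$$

For $j\in\mathbb Z$, let $\beta_j=\varepsilon^24^j/\ln P$, and let $z^j(x)$ minimize $J(x,z)+\beta_j\sum_yz_y\ln z_y$. The minimizer is unique and positive, and it is smooth in $x$ by the implicit function theorem.

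For $x\notin S$, let $\chi_j(x)$ be proportional to $\big(1-(\log_4Q(x)-j)^2\big)_+^{16}$, with $\sum_j\chi_j(x)=1$. We call $j$ *active* if $\chi_j(x)>0$. There are at most two active scales, and they satisfy $Q/4<4^j<4Q$.

A *label* is a triple $\omega=(j,y,g)\in\Omega=\mathbb Z\times S\times\mathbb R^d$. Let $\gamma_j$ be the density of $N(0,\beta_j\mathbf I)$. The point $x$ is assigned the probability density

$$\pi_x(j,y,g)=\chi_j(x)\,z^j_y(x)\,\gamma_j(g-x). \tag{5}$$

The only role of $g$ is to make distant points use different random numbers.

---

**Algorithm 1: Continuous sparse coding.**

**Input:** $S$, $P$, $\varepsilon$. **Output:** a random map $T$.

(1) Draw one Poisson process on $\Omega\times(0,\infty)$, with counting measure on the discrete factors and Lebesgue measure on the others.

(2) For $x\in S$, put $T(x)=x$.

(3) For $x\notin S$, give each Poisson point $(\omega,\xi)$ the time $\xi/\pi_x(\omega)$. Let $t_1<t_2<\cdots$ be these times, and let $y_1,y_2,\dots$ be the landmarks in the corresponding labels. Put

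$$T(x)=\frac{\sum_{i\le r}(1-t_i/t_{r+1})\,y_i}{\sum_{i\le r}(1-t_i/t_{r+1})}. \tag{6}$$

---

For fixed $x\notin S$, the times form a Poisson process of rate one. The labels are independent samples from $\pi_x$, independent of the times. Thus $T(x)$ is almost surely well defined, and it is a convex combination of at most $r$ landmarks.

*3.2. Lipschitz Property of the Framework.* Call two sets $A,B\subset\mathbb R^d$ *separated* if $|x-x'|\ge\max\{d(x,S),d(x',S)\}$ for all $x\in A$ and $x'\in B$.

**Theorem 4.** *For all $x,x'\in\mathbb R^d$,*

$$\mathbb E|T(x)-T(x')|^2\le(1+C\varepsilon)|x-x'|^2,\qquad\|T(x)-T(x')\|_8\le Cr^2|x-x'|. \tag{7}$$

*If $A$ and $B$ are separated sets of at most two points each, then $T$ can be coupled with two mutually independent copies $T_A,T_B$ of itself so that $T=T_A$ on $A$ and $T=T_B$ on $B$, except with probability $Cr/P$.*

The next lemma controls the dense step. A dot denotes differentiation while $x$ moves at unit speed along a line.

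**Lemma 5.** *Let $x\notin S$, and draw $\omega=(j,y,g)$ from $\pi_x$. Then $\|y-x\|_{16}\le C\sqrt{Q/\varepsilon}$. If $\dot Q$ exists, put $s=\dot\pi_x(\omega)/\pi_x(\omega)$ and $a=y-\mathbb Ey$. Then $\mathbb Es=0$ and*

$$|\mathbb E[sa]|\le1+C\varepsilon,\qquad\mathbb E[s^2|a|^2]+\mathbb Es^2\,\mathbb E|a|^2\le C\varepsilon r,\qquad\|s\|_{16}\|a\|_{16}\le Cr. \tag{8}$$

*Proof.* Put $D=3\sqrt{Q/\varepsilon}$ and $L=\varepsilon^{-3}\ln P$, so that $\varepsilon^{-2}\le L\le\varepsilon^2r$. Fix an active $j$, and write $z=z^j$, $\beta=\beta_j$, and $b_j=b(z)$. Then $2L\le D^2/\beta\le36L$.

Let $b_*$ be the barycenter of a minimizer in (3). First-order optimality gives $J(x,z)\ge Q+|b_j-b_*|^2/\varepsilon$. Since entropy lies in $[0,\ln P]$, we also have $J(x,z)\le Q+\beta\ln P\le(1+4\varepsilon^2)Q$. Hence

$$|b_j-b_*|^2\le4\varepsilon^3Q,\qquad|x-b_j|^2\le2\varepsilon Q. \tag{9}$$

The optimality condition for $z$ reads $z_y\propto\exp(-|x^\sharp-y|^2/\beta)$, where $x^\sharp=x+(x-b_j)/\varepsilon$. Let $\mathbf K$ be $2/\beta$ times the covariance matrix of $y$ under $z$. Differentiating gives

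$$\sigma_y:=\dot z_y/z_y=2\langle\dot x^\sharp,y-b_j\rangle/\beta,\qquad\dot b_j=\mathbf K\dot x^\sharp,\qquad\dot x^\sharp=(1+\varepsilon)(\varepsilon\mathbf I+\mathbf K)^{-1}\dot x.$$

Since $\mathbf K\succeq0$, it follows that

$$|\dot b_j|\le1+\varepsilon,\qquad|\dot x^\sharp|\le2/\varepsilon,\qquad\sum_yz_y\sigma_y^2=\frac2\beta\langle\dot x^\sharp,\mathbf K\dot x^\sharp\rangle\le\frac1{\varepsilon\beta}\le\frac{36L}{\varepsilon D^2}. \tag{10}$$

By (4) and (9), the point $x^\sharp$ is within distance $D$ of $S$, of $x$, of $b_j$, and of $\mathbb Ey=\sum_i\chi_ib_i$. Put $d_y=|x^\sharp-y|$. Then $|a|$ and $|y-x|$ are at most $d_y+D$, and $|\sigma_y|\le CL(d_y+D)/(\varepsilon D^2)$. If $d_y>2D$, comparison with the landmark nearest to $x^\sharp$ gives $z_y\le\exp(-3d_y^2/(4\beta))$. Therefore

$$\sum_{d_y>2D}z_y(d_y/D)^{16}\le P\sup_{t\ge2}t^{16}e^{-3Lt^2/2}\le Ce^{-5L}. \tag{11}$$

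Split each sum over $y$ at $d_y=2D$. Conditionally on $j$, (10) and (11) give

$$\|a\|_{16},\ \|y-x\|_{16}\le CD,\qquad\|\sigma_y\|_{16}\le\frac{CL}{\varepsilon D},\qquad\mathbb E[\sigma_y^2|a|^2]\le\frac{CL}\varepsilon+\frac{CL^2}{\varepsilon^2}e^{-5L}\le\frac{CL}\varepsilon.$$

The full score is $s=\dot\chi_j/\chi_j+\sigma_y+\langle g-x,\dot x\rangle/\beta_j$, and each term has mean zero. The Lipschitz bound on $\sqrt Q$ gives $|\dot\chi_j|\le C\chi_j^{15/16}/\sqrt{\varepsilon Q}$. So the first term has $L^{16}$ norm at most $C/(\varepsilon D)\le C\sqrt L/D$. The Gaussian term also has $L^{16}$ norm at most $C\sqrt L/D$. Together with Hölder's inequality and $L/\varepsilon\le\varepsilon r$, this proves the last two bounds of (8).

Finally, $\mathbb E[sa]$ is the derivative of $\sum_j\chi_jb_j$, which equals $\sum_j\chi_j\dot b_j+\sum_j\dot\chi_j(b_j-b_*)$. By (9) and (10), its norm is at most $1+C\varepsilon$. □

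*Proof of Theorem 4.* First consider a compact segment that misses $S$. On it, each $\pi_x(\omega)$ is Lipschitz in $x$, and the densities have a common integrable upper bound. Almost surely $t_{r+1}$ is locally bounded, and hence bounded, on the segment. So only finitely many Poisson points ever enter (6), and their weights $(1-t/t_{r+1})_+$ are Lipschitz in $x$. The denominator vanishes only if $r+1$ times coincide. Given the labels, this confines the $r+1$ values of $\xi$ to a locally Lipschitz image of a two-dimensional set, an event of probability zero. Thus $T$ is almost surely Lipschitz on the segment.

Fix a point of the segment at which $\dot Q$ exists. List the first $r$ Poisson points in random order. The ratios $u_i=t_i/t_{r+1}$ are then independent and uniform on $(0,1)$. Let $(s_i,a_i)$ be the variables of Lemma 5 for their labels, and use the index $0$ for the $(r+1)$st point. Put $N=\sum_{i=1}^r(1-u_i)$. Since $\dot u_i=-u_i(s_i-s_0)$,

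$$\dot T=\frac1N\sum_{i=1}^ru_i(s_i-s_0)\Big(a_i-\frac1N\sum_{l=1}^r(1-u_l)a_l\Big)=\sum_{i=0}^r\sum_{l=1}^rB_{il}s_ia_l. \tag{12}$$

The coefficients depend only on $u$. They satisfy $|B_{0l}|\le2r/N^2$ and $0\le B_{ii}\le u_i/N$, and all others are at most $1/N^2$ in absolute value. Hence $0\le\sum_iB_{ii}\le r/N-1$ and $\sum B_{il}^2\le6r^3/N^4$. The pairs $(s_i,a_i)$ are independent and centered, so expanding the square gives

$$\mathbb E\big[|\dot T|^2\,\big|\,u\big]\le\Big(\frac rN-1\Big)^2|\mathbb E[sa]|^2+\frac{12r^3}{N^4}\Big(\mathbb E[s^2|a|^2]+\mathbb Es^2\,\mathbb E|a|^2\Big).$$

We have $\Pr(N\le tr)\le(tr)^r/r!\le(et)^r$, and so $\|r/N\|_8\le C$. The variable $Y=2N/r-1$ is centered, with $\mathbb EY^4\le C/r^2$, and

$$(r/N-1)^2=1-\frac{4Y}{(1+Y)^2}\le1-4Y+\frac{12Y^2}{(1+Y)^2}.$$

By Cauchy–Schwarz, the expectation of the right side is at most $1+C/r$. Lemma 5 now yields $\mathbb E|\dot T|^2\le1+C\varepsilon$. From (12) we also get $|\dot T|\le4(r/N)\max_i|s_i|\max_i|a_i|$, and hence $\|\dot T\|_8\le Cr^2$.

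Integration along the segment proves (7) when the segment misses $S$. By Lemma 5 and convexity, $\|T(x)-x\|_8\le C\sqrt{Q(x)/\varepsilon}$, which tends to zero as $x$ approaches $S$. For a general segment, we cut it at its points in $S$ and pass to the limit.

For the coupling, remove the points of $S$ from $A$ and $B$, since $T$ is deterministic there. We may assume that both sets remain nonempty. Let $\Omega_A$ consist of the labels whose $g$ is closer to $A$ than to $B$, and let $\Omega_B$ be its complement. By (4), a scale active at $x$ has $\beta_j\le d(x,S)^2/(8\ln P)$. For $x\in A$ and $x'\in B$, a sample from $N(x,\beta_j\mathbf I)$ is therefore closer to $x'$ than to $x$ with probability at most $\exp(-|x-x'|^2/(8\beta_j))\le1/P$. Thus $\pi_x(\Omega_B)\le2/P$, and symmetrically for $B$.

Build $T_A$ from the original process on $\Omega_A$ and a fresh process on $\Omega_B$. Build $T_B$ in the opposite way. These two maps are independent. For $x\in A$, we have $T_A(x)=T(x)$ whenever the first $r+1$ labels of both processes lie in $\Omega_A$, and similarly for $B$. A union bound completes the proof. □

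## 4. Constrained Spectral Clustering with Sparse Landmarks

In this section, we apply Algorithm 1 to the spectral embedding. Theorem 4 controls the energy in $G$ for any choice of landmarks. The landmarks are chosen to control the error in $H$.

*4.1. Algorithm Formulation.* An edge of $H$ causes little error if it is short, or if both of its ends are near landmarks. For $F:V\to\mathbb R^d$ and $S\subset\mathbb R^d$, we therefore put $\ell_{uv}=|F(u)-F(v)|$ and

$$\mathrm{cost}(F,S)=\sum_{uv\in H}h_{uv}\min\big\{\ell_{uv}^2,\ d(F(u),S)^2+d(F(v),S)^2\big\}. \tag{13}$$

We identify vertices with their images under $F$, and say that an edge *touches* a set if one of its ends lies in that set. For $0<\zeta<\mathcal E_H(F)$ and closed balls $B(x,t)$, define

$$m(x,t)=\sum_{e\in H\text{ touching }B(x,t)}h_e\min\{\ell_e,t\}^2,\qquad\rho(x)=\min\{t:m(x,t)\ge\zeta\}. \tag{14}$$

The radius $\rho$ is positive and finite. It is 1-Lipschitz because $m(x',t+|x-x'|)\ge m(x,t)$. It is an edge version of the facility location radius of Mettu and Plaxton [21].

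---

**Algorithm 2: Landmark selection.**

**Input:** $G$, $H$, a nonconstant map $F$, an integer $p\ge2$. **Output:** a set $S\subseteq F(V)$.

(1) If $\lambda_p=\infty$, return all ends of edges of $H$.

(2) Put $\zeta=\mathcal E_G(F)\ln p/(p\lambda_p)$. If $\zeta\ge\mathcal E_H(F)$, return any single vertex.

(3) Start with $S=\emptyset$ and scan the vertices in increasing order of $\rho$. Add $x$ to $S$ whenever $d(x,S)>4\rho(x)$.

---

Given $S$, we run Algorithm 1 and let column $u$ of $\mathbf Z$ hold the convex weights of $T(F(u))$. Every coordinate of $T\circ F$ then lies in the row space of $\mathbf Z$.

*4.2. Theoretical Analysis of the Landmark Model.* The following is our main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1/2$, $p\ge2$, and $\lambda_k<\infty$, and suppose that*

$$\lambda_p\ge C\varepsilon^{-2}\lambda_k\ln p. \tag{15}$$

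*For each of the two choices*

*(a) $P=C\varepsilon^{-1}p\ln(2k)$ and $r=C\varepsilon^{-6}\ln p\,\ln(2k)$,*

*(b) $P=(p/\varepsilon)^C$ and $r=C\varepsilon^{-5}\ln(p/\varepsilon)$,*

*there is a $(P,r)$-landmark matrix $\mathbf Z$ such that*

$$\lambda_j\le\lambda_j(\mathbf Z)\le(1+\varepsilon)\lambda_j\qquad(1\le j\le k). \tag{16}$$

*Moreover, for every $f\in U_k$ the row space contains a function $\tilde f$ with $\mathcal E_G(f-\tilde f)\le\varepsilon\mathcal E_G(f)$. In case (b), the rows are indexed by vertices and $\tilde f(u)=\sum_v\mathbf Z(v,u)f(v)$.*

Condition (15) does not restrict the graphs. It only determines $p$, which is roughly the number of eigenvalues below $\varepsilon^{-2}\lambda_k\ln p$. For example, if $\lambda_j$ is comparable to $j^{2/\kappa}$ for a fixed $\kappa$, then $p$ can be taken to be $k\varepsilon^{-\kappa}$ up to logarithmic factors.

The proof needs two lemmas. The first bounds the cost of Algorithm 2 by the spectrum. Its use of nearly orthogonal localized functions follows the idea of [11].

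**Lemma 7.** *Algorithm 2 returns at most $Cp$ landmarks, and $\mathrm{cost}(F,S)\le C\mathcal E_G(F)\ln p/\lambda_p$.*

*Proof.* If $\lambda_p=\infty$, then $\mathbf L_H$ has rank less than $p$. So $H$ has fewer than $2p$ nonisolated vertices, and the cost is zero. If the algorithm stops in Step (2), the cost is at most $\mathcal E_H(F)\le\zeta$.

In the remaining case, discard the edges of $H$ of length zero. Let $\rho_e$ be the larger value of $\rho$ at the ends of $e$, and put $c_e=\min\{\ell_e,\rho_e\}^2$ and $R=\sum_eh_ec_e$. Every vertex satisfies $d(x,S)\le4\rho(x)$, so the cost is at most $32R$.

The balls $B(y,\rho(y))$, $y\in S$, are disjoint. A vertex $x$ in such a ball has $\rho(x)\ge\rho(y)/2$. Otherwise $x$ was scanned before $y$, and $y$ was within $3\rho(y)$ of a landmark when its turn came. Hence the edges touching each ball contribute at least $\zeta/4$ to $R$. An edge touches at most two balls, so $|S|\le8R/\zeta$. Both claims will therefore follow from

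$$R\le C\big(p\zeta+\mathcal E_G(F)\ln p/\lambda_p\big)=2Cp\zeta. \tag{17}$$

*An auxiliary embedding.* For $x,x'\in\mathbb R^d$, write $\rho=\rho(x)$, $\rho'=\rho(x')$, and $\ell=|x-x'|$. The kernel

$$\frac{2\rho\rho'}{\rho^2+\rho'^2+\ell^2}=2\rho\rho'\int_0^\infty e^{-t\rho^2}e^{-t\rho'^2}e^{-t\ell^2}\,dt$$

is positive semidefinite and equals one on the diagonal. So it equals $\langle\psi(x),\psi(x')\rangle$ for unit vectors $\psi(x)$ in a Hilbert space. Directly from the formula,

$$\rho\rho'|\psi(x)-\psi(x')|^2\le2\ell^2,\qquad\langle\psi(x),\psi(x')\rangle^2\le\frac{\rho^2}{\rho^2+\ell^2}.$$

Let $\Phi(x)=\rho(x)\psi(x)^{\otimes q}$, where $q=\lceil C_0\ln p\rceil$ for a large absolute constant $C_0$. Then $|\Phi(x)-\Phi(x')|^2=(\rho-\rho')^2+2\rho\rho'(1-\langle\psi(x),\psi(x')\rangle^q)$. This is also at least the squared distance from $\Phi(x)$ to the line spanned by $\Phi(x')$. Hence

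$$\frac{\rho^2\ell^2}{\rho^2+\ell^2}\le|\Phi(x)-\Phi(x')|^2\le(1+2q)\ell^2. \tag{18}$$

For an edge $e$ of $H$ with ends $x,x'$, put $v_e=\Phi(x)-\Phi(x')$. By (18), $|v_e|^2\ge c_e/2$. Let $\bar v_e$ be $v_e$ rescaled to length $\sqrt{c_e}$.

Expand $\Phi\circ F$, modulo constants, in the basis $f_i$. Let $\Pi$ project onto the span of the first $p-1$ vector coefficients. The map $(I-\Pi)\Phi\circ F$ involves only the $f_i$ with $i\ge p$, so

$$\sum_eh_e|(I-\Pi)\bar v_e|^2\le2\,\mathcal E_G(\Phi\circ F)/\lambda_p\le Cq\,\mathcal E_G(F)/\lambda_p. \tag{19}$$

*The part captured by $\Pi$.* Split each $\bar v_e$ into one or two *pieces*, each with a location. If $\ell_e\le\rho_e/100$, then $\bar v_e$ is a single piece, located at the end with the larger radius. Otherwise its pieces are the rescaled terms $\Phi(x)$ and $-\Phi(x')$, located at $x$ and $x'$. For a piece $\eta_i$ of the edge $e$, located at $x_i$, put $h_i=h_e$ and $t_i=\min\{\ell_e,\rho(x_i)\}$. Then $|\eta_i|\le Ct_i$ and $\sum_ih_it_i^2\le2R$.

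Fix $i$. Call a piece $l$ *near* if $|x_l-x_i|\le\rho(x_i)/2$, and *far* otherwise. A near piece has $\rho(x_l)\le3\rho(x_i)/2$, so

$$\sum_{l\text{ near}}h_lt_l^2\le18\,m\big(x_i,\rho(x_i)/2\big)<18\zeta.$$

Every piece $\eta_l$ is an average, over points $y'$ within $\rho(x_l)/100$ of $x_l$, of sums of at most $q+1$ pure tensors. Each tensor has norm at most $Ct_l$, and at least $q-1$ of its factors equal $\psi(y')$. For a piece of a long edge this is immediate. For a short edge it follows by integrating the derivative of $\Phi$ along the edge.

If $l$ is far, the points $y$ and $y'$ that occur in this way for $i$ and $l$ satisfy $|y-y'|\ge0.475\rho(x_i)\ge0.4\rho(y)$. Thus $\langle\psi(y),\psi(y')\rangle\le0.93$, and for large $C_0$,

$$|\langle\eta_i,\eta_l\rangle|\le C(q+1)^2(0.93)^{q-2}t_it_l\le t_it_l/(8p).$$

Apply the Schur test to the Gram matrix of the vectors $\sqrt{h_i}\,\eta_i$, with test vector $(\sqrt{h_i}\,t_i)_i$. It shows that this matrix has norm at most $C\zeta+R/(4p)$. Since $\Pi$ has rank less than $p$,

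$$\sum_eh_e|\Pi\bar v_e|^2\le2\sum_ih_i|\Pi\eta_i|^2\le Cp\zeta+R/2.$$

Adding (19) and using $R=\sum_eh_e|\bar v_e|^2$ proves (17). □

The second lemma turns Theorem 4 into an error bound in energy.

**Lemma 8.** *Let $\lambda_k<\infty$, and let all coordinates of $F$ lie in $U_k$. If $\mathrm{cost}(F,S)\le C\varepsilon^2\mathcal E_G(F)/\lambda_k$, then the map $T$ of Algorithm 1 satisfies $\mathbb E\,\mathcal E_G(F-T\circ F)\le C\varepsilon\,\mathcal E_G(F)$.*

*Proof.* Put $\Delta=F-T\circ F$. By (7), the map $x\mapsto x-T(x)$ is $C$-Lipschitz into $L^2$, and it vanishes on $S$. Hence $\mathbb E\,\mathcal E_H(\Delta)\le C\,\mathrm{cost}(F,S)$.

For $f=\sum_{i\le k}a_if_i$ and any function $g$,

$$\mathcal E_G(f,g)=\mathcal E_H\Big(\sum_ia_i\lambda_if_i,\ g\Big)\le\big(\lambda_k\,\mathcal E_G(f)\,\mathcal E_H(g)\big)^{1/2}.$$

Summing over coordinates and applying Cauchy–Schwarz gives $\mathbb E\,\mathcal E_G(F,\Delta)\le C\varepsilon\mathcal E_G(F)$. The lemma now follows from (7) and the identity

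$$\mathcal E_G(\Delta)=\mathcal E_G(T\circ F)-\mathcal E_G(F)+2\mathcal E_G(F,\Delta).\qquad\square$$

Lemma 8 bounds the error summed over the coordinates of $F$, while Theorem 6 requires a bound in every direction. For part (a), we combine several codes by matrix multiplicative weights [22]. For part (b), we find a single good metric by a fixed point argument and then show that the error concentrates.

*Proof of Theorem 6.* We assume $\varepsilon\le1/64$ and $\lambda_p\ge\varepsilon^{-2}\lambda_k\ln p$, and prove $\mathcal E_G(f-\tilde f)\le C\varepsilon\mathcal E_G(f)$. The theorem then follows by dividing $\varepsilon$ by a constant and applying Lemma 2.

Note that $k<p$. Put $F_0=(f_1,\dots,f_k)$. For $\mathbf W\succeq0$, we have $\mathcal E_G(\mathbf W^{1/2}F_0)=\operatorname{tr}\mathbf W$.

*Part (a).* For a matrix $\mathbf Z$, project $f_1,\dots,f_k$ on its row space, and let $\mathbf E(\mathbf Z)$ be the Gram matrix of the residuals, all with respect to $\mathcal E_G$. Then $0\preceq\mathbf E(\mathbf Z)\preceq\mathbf I$. For any $\mathbf W\succ0$, apply Lemmas 7 and 8 to $\mathbf W^{1/2}F_0$. They give a $(Cp,\,C\varepsilon^{-5}\ln p)$-landmark matrix $\mathbf Z$ with $\operatorname{tr}(\mathbf W\mathbf E(\mathbf Z))\le C\varepsilon\operatorname{tr}\mathbf W$.

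Start with $\mathbf A_0=0$. Choose $\mathbf Z_{i+1}$ in this way for $\mathbf W=e^{\mathbf A_i}$, and put $\mathbf A_{i+1}=\mathbf A_i+\mathbf E(\mathbf Z_{i+1})$. By the Golden–Thompson inequality,

$$\operatorname{tr}e^{\mathbf A_{i+1}}\le\operatorname{tr}\big(e^{\mathbf A_i}(\mathbf I+2\mathbf E(\mathbf Z_{i+1}))\big)\le(1+C\varepsilon)\operatorname{tr}e^{\mathbf A_i}.$$

After $t=\lceil\varepsilon^{-1}\ln(2k)\rceil$ steps, this gives $\mathbf A_t/t\preceq C\varepsilon\mathbf I$. Let $\mathbf Z$ be the matrices $\mathbf Z_i/t$ stacked together. It is a landmark matrix of the required size. Its row space contains that of every $\mathbf Z_i$, so $\mathbf E(\mathbf Z)\preceq\mathbf A_t/t$.

*Part (b).* Let $P=\lceil(p/\varepsilon)^{C_1}\rceil$ for a large absolute constant $C_1$, and let $r=\lceil\varepsilon^{-5}\ln P\rceil$. Let $\mathcal D$ be the set of positive semidefinite $k\times k$ matrices of trace one.

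*Step 1: one landmark set for all metrics.* Take a set of at most $Cp$ vertices. For every edge of $H$, fix one of the two terms in (13), and assign a landmark from the set to each end. The resulting upper bound on the cost for $\mathbf W^{1/2}F_0$ has the form $\operatorname{tr}(\mathbf W\mathbf N)$, where $\mathbf N\succeq0$ does not depend on $\mathbf W$.

There are finitely many such matrices $\mathbf N$. By Lemma 7, for every $\mathbf W\in\mathcal D$ one of them has $\operatorname{tr}(\mathbf W\mathbf N)\le C\varepsilon^2/\lambda_k$. By the minimax theorem, some convex combination of them is at most $(C\varepsilon^2/\lambda_k)\mathbf I$. By Carathéodory's theorem, it needs at most $k^2+1$ terms. Let $S$ be the union of the corresponding vertex sets. The image of $S$ satisfies the hypothesis of Lemma 8 for every map $\mathbf W^{1/2}F_0$ with $\mathbf W\succeq0$.

For an edge $e=uv$ of $G$, put $\tau_e=w_e|F_0(u)-F_0(v)|^2$, so that $\sum_e\tau_e=k$. Let $\nu$ place mass $\tau_e$ at $F_0(u)$ and at $F_0(v)$ for each such edge. Enlarge $S$ by the net of Lemma 3 with $\delta=P^{-1/2}$. The cost does not increase, and $|S|\le Ck^2p+Ck^3\sqrt P\ln P\le P$ when $C_1$ is large.

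*Step 2: choice of the metric.* For $\mathbf W\in\mathcal D$, put $\mathbf A=(\mathbf W+\mathbf I/k)^{1/2}$. Run Algorithm 1 with landmarks $\mathbf AF_0(S)$, and let $\tilde F=\mathbf A^{-1}T(\mathbf AF_0)$. Then $\tilde F(u)=\sum_{v\in S}\mathbf Z(v,u)F_0(v)$ for a $(P,r)$-landmark matrix $\mathbf Z$. With $\Delta=F_0-\tilde F$, define

$$\mathbf X_{uv}=w_{uv}\big(\Delta(u)-\Delta(v)\big)\big(\Delta(u)-\Delta(v)\big)^T,\qquad\mathbf X=\sum_{e\in G}\mathbf X_e,\qquad\mathbf M(\mathbf W)=\mathbb E\mathbf X.$$

For $f=\langle a,F_0\rangle$ and $\tilde f=\langle a,\tilde F\rangle$, we have $\mathcal E_G(f-\tilde f)=a^T\mathbf Xa$ and $\mathcal E_G(f)=|a|^2$. It therefore suffices to find an outcome with $\mathbf X\preceq C\varepsilon\mathbf I$.

Lemma 8 gives $\operatorname{tr}(\mathbf W\mathbf M(\mathbf W))\le\operatorname{tr}(\mathbf A^2\mathbf M(\mathbf W))\le C\varepsilon$. Also, $\mathbf M$ is continuous on $\mathcal D$. To see this, index the landmarks by $F_0(S)$ and use the same Poisson process for all $\mathbf W$. Since $\mathbf A$ is invertible, whether a vertex is mapped to a landmark does not depend on $\mathbf W$. For every other vertex, the density (5) is continuous in $\mathbf W$ and has an integrable upper bound that is uniform over $\mathcal D$. So (6) is almost surely continuous at any given $\mathbf W$, and bounded convergence applies.

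Kakutani's fixed point theorem now gives a $\mathbf W\in\mathcal D$ that maximizes $\mathbf W'\mapsto\operatorname{tr}(\mathbf W'\mathbf M(\mathbf W))$ over $\mathcal D$. The maximum is the largest eigenvalue of $\mathbf M(\mathbf W)$. For this $\mathbf W$, we conclude that $\mathbb E\mathbf X\preceq C\varepsilon\mathbf I$.

*Step 3: concentration.* We use the Frobenius norm and inner product on matrices. The condition number of $\mathbf A^2$ is at most $k+1$, so (7) gives $\|\mathbf X_e\|_4\le\Lambda\tau_e$ with $\Lambda=Ckr^4$.

Call two edges separated if the images of their ends under $\mathbf AF_0$ are separated. If two edges are not separated, an end of one lies in an open ball that is centered at an end of the other and contains no landmark. By Step 1, the preimage of such a ball under $\mathbf A$ has $\nu$-measure at most $\delta$. Hence the sum of $\tau_e\tau_{e'}$ over ordered pairs that are not separated is at most $4\delta k$.

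Every pair satisfies $\mathbb E\langle\mathbf X_e-\mathbb E\mathbf X_e,\mathbf X_{e'}-\mathbb E\mathbf X_{e'}\rangle\le\Lambda^2\tau_e\tau_{e'}$. For a separated pair, the coupling in Theorem 4 and Hölder's inequality improve this to $C\Lambda^2\tau_e\tau_{e'}\sqrt{r/P}$. Therefore

$$\mathbb E|\mathbf X-\mathbb E\mathbf X|^2\le C\Lambda^2\big(\delta k+k^2\sqrt{r/P}\big)\le Ck^4r^9/\sqrt P\le\varepsilon^2$$

when $C_1$ is large. Some outcome thus has $\mathbf X\preceq C\varepsilon\mathbf I$. □

In the experiments of [4], all constraints come from a small set of labeled points. In that case the matrix does not need to know the labels.

**Corollary 9.** *Let $G$ be a connected similarity graph, let $V_0$ be a set of $c\ge2$ vertices, and let $0<\varepsilon<1/2$. There is a $\big((c/\varepsilon)^C,\ C\varepsilon^{-5}\ln(c/\varepsilon)\big)$-landmark matrix $\mathbf Z$ with the following properties.*

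*(1) Every function on $V_0$ has an extension in the row space of $\mathbf Z$ whose energy is at most $1+\varepsilon$ times that of its harmonic extension.*

*(2) For all must-link edges on $V_0$ added to $G$, and all cannot-link graphs on $V_0$, we have $\lambda_j(\mathbf Z)\le(1+\varepsilon)\lambda_j$ for every $j$.*

*Proof.* Apply Theorem 6(b) with the complete graph on $V_0$ as $H$, with $k=c-1$, and with $p=c$. Here $\lambda_p=\infty$, and $U_k$ together with the constants spans all functions harmonic outside $V_0$. By Step (1) of Algorithm 2, every point of $V_0$ is a landmark. So $\tilde f=f$ on $V_0$ for every harmonic $f$, and

$$\mathcal E_G(\tilde f)=\mathcal E_G(f)+\mathcal E_G(\tilde f-f)\le(1+\varepsilon)\mathcal E_G(f).$$

For any constraints on $V_0$, the eigenvectors with finite eigenvalue are harmonic outside $V_0$. The linear map $f\mapsto\tilde f$ preserves the energies of both constraint graphs. The min-max principle gives (2). □

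## 5. Lower Bound

In this section, we show that extra landmarks cannot make up for too few weights per point. The example is unconstrained spectral clustering on a grid, and the matrix may have entries of either sign.

**Theorem 10.** *Let $r,P\ge1$ and $p\ge2$ be integers, and put $k=13r$. There are a grid graph $G$ and a complete graph $H$ with*

$$\lambda_p\ge\frac{\ln^2p}{60r}\,\lambda_k \tag{20}$$

*such that every real matrix $\mathbf Z$ with at most $P$ rows and at most $r$ nonzero entries per column has $\lambda_k(\mathbf Z)\ge\frac32\lambda_k$.*

Fix $\varepsilon<1/2$. If $r=o(\ln p)$, then (20) implies (15) for large $p$, while (16) fails. So the sparsity in Theorem 6(b) has the optimal order in $p$. Likewise, with sparsity $O(\ln p)$, the factor $\ln p$ in (15) cannot be replaced by $o(\ln p)$.

*Proof.* Let $G$ be the grid $\{1,\dots,N\}^k$ with edge weights $N^{2-k}$. Scale $H$ so that $\mathcal E_H$ is the variance under the uniform measure. The eigenvalues are $\sum_i4N^2\sin^2(\pi m_i/(2N))$ for nonzero $m\in\{0,\dots,N-1\}^k$. They lie between $4|m|^2$ and $\pi^2|m|^2$, and they tend to $\pi^2|m|^2$ as $N\to\infty$. In particular, $\lambda_1=\dots=\lambda_k\to\pi^2$.

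For $t>0$, the number of nonnegative integer vectors with $|m|^2\le l$ is at most $e^{tl}(1+1/t)^k\le e^{tl+k/t}$. Optimizing $t$ bounds this number by $e^{2\sqrt{lk}}$. Hence the limit of $\lambda_p/\lambda_k$ is at least $\ln^2p/(4k)$, and (20) holds for all large $N$.

Suppose that for arbitrarily large $N$ some admissible $\mathbf Z$ has $\lambda_k(\mathbf Z)<\frac32\lambda_k$. After subtracting means, its row space gives a map $F_N$ into $\mathbb R^k$ with mean zero, covariance $\mathbf I$, and energy at most $\frac32\pi^2k$. By sparsity, the values of $F_N$ lie in a union of at most $P^r$ affine subspaces of dimension at most $r$.

View $F_N$ as a step function on $(0,1)^k$. Its discrete cosine coefficients satisfy a uniform bound on $\sum_m|m|^2|a_m|^2$. So a subsequence converges, in $L^2$ and almost everywhere, to a map $F$ with mean zero and covariance $\mathbf I$. By Fatou's lemma, $F$ lies in the Sobolev space $H^1$ and $\int\|\nabla F\|_F^2\le\frac32\pi^2k$.

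Along a further subsequence, each of the affine subspaces converges or escapes to infinity. Almost all values of $F$ therefore lie in finitely many affine subspaces of dimension at most $r$. The gradient of a Sobolev function vanishes almost everywhere on each level set. Applying this to the affine equations of the subspaces shows that $\operatorname{rank}\nabla F\le r$ almost everywhere.

Let $\mathbf A\varphi$ be the component of $F$ in the first nonconstant Neumann eigenspace, where $\varphi_i(x)=\sqrt2\cos(\pi x_i)$. Since $F$ has covariance $\mathbf I$, the operator norm of $\mathbf A$ is at most one. All later eigenvalues are at least $2\pi^2$, so the energy bound forces $\|\mathbf A\|_F^2\ge k/2$. The operator norm of $\mathbf A\nabla\varphi$ is at most $\sqrt2\pi$, and the nuclear norm of $\nabla F$ is at most $\sqrt r\,\|\nabla F\|_F$. Hence

$$\frac{\pi^2k}2\le\pi^2\|\mathbf A\|_F^2=\int\langle\nabla F,\mathbf A\nabla\varphi\rangle\le\pi\sqrt{2r}\int\|\nabla F\|_F\le\pi^2\sqrt{3rk}.$$

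This gives $k\le12r$, a contradiction. □

## 6. Conclusion

For every pair of weighted graphs, the low spectrum of the CSC problem is preserved with small relative error by a sparse landmark model whose size depends only on the spectrum and the accuracy. At fixed accuracy, $\Theta(\log p)$ weights per point are sufficient and, in the worst case, necessary. In particular, no fixed sparsity such as $r=3$ admits a general guarantee of this kind with a number of landmarks independent of $n$.

Three questions remain open. We have not optimized the powers of $\varepsilon$. We do not know whether $O(p)$ landmarks and $O(\log p)$ weights per point can be achieved together. Finally, it would be valuable to construct such matrices in nearly linear time without first computing the eigenvectors.
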